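# Independent Changes Identify Causal Structure in the Presence of Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal mechanisms often change across domains or over time. Huang et al. (2020) showed that independent changes reveal causal directions, provided that every confounder is constant within a domain. We remove this proviso, using only the unlabeled set of domain distributions. First, we give an identifiability condition for causal directions that allows arbitrary stationary and nonstationary confounders. Second, when every variable has a change of its own, we determine the exact equivalence class of the graph. It can be exponentially smaller than the Ψ-Markov equivalence class. Third, if the hidden confounders are stationary and have finitely many states, continuous changes identify the entire graph and every interventional distribution, including those that do-calculus cannot identify from a known graph. The mechanisms are nonparametric, and we prove that our nondegeneracy assumptions hold generically.

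## 1. Introduction

Data gathered at several sites or over a long period rarely follow a single distribution. This can help causal discovery, because the modules of a causal system can change separately. Huang et al. (2020) built the CD-NOD framework on this observation. Their main identifiability result (Theorem 2) orients an edge if one of its endpoints has a changing module, or if both do and the changes are independent.

That theorem assumes *pseudo causal sufficiency*: every confounder is a function of the domain or time index. An ordinary hidden common cause, which varies between individuals, is excluded. The authors found that their tests cannot orient a confounded edge when both modules change (their Section 6.2), and they left general confounders open. We address three questions.

1. Which adjacencies and changes can be detected when confounders are arbitrary?
2. Do changes still determine causal directions, and exactly how much of the graph do they determine?
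3. When do they determine the whole graph, together with the causal effects?

For the first question, we test independence and invariance after adjusting for possible confounding. For the second, we show that an edge can be oriented whenever its effect has a change of its own (Theorem 2). If every variable has one, the data determine a supergraph $G^*$ of the true graph $G$, and nothing more (Theorem 3). For the third, we show that sufficiently varied changes identify $G$ and all causal effects when the hidden confounders are stationary with finitely many states (Theorem 4). The number, location and cardinality of these confounders need not be known.

Section 2 defines the problem and reviews earlier work. Sections 3, 4 and 5 treat the three questions in turn, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2. Problem Definition and Related Work

### 2.1 Changing Causal Models with Hidden Confounders

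Consider a finite DAG with observed nodes $V=\{1,\dots,m\}$ and some hidden nodes. Each hidden node has no parents and at least two children. The *graph* $G$ of the model has the directed edges among $V$, and an edge $a\leftrightarrow b$ whenever $a$ and $b$ share a hidden parent.

A domain is a parameter value $\theta\in\Theta\subseteq[0,1]^d$. Each node $u$ *reads* a set $S_u$ of coordinates, and $\theta_u$ denotes the corresponding subvector. The *module* $k_u^{\theta_u}$ is a positive conditional density of the variable at $u$ given its parents, relative to a probability measure $\mu_u$ on a standard Borel space. A coordinate read by only one node is *private*. A coordinate read by several observed nodes is a pseudo confounder. A hidden node that reads a coordinate is a nonstationary confounder.

Let $P_\theta$ be the density of the observed variables. We are given only the set
$$\mathcal M=\{P_\theta:\theta\in\Theta\}.$$
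Neither $\theta$ nor the sets $S_u$ are observed. If the domain index $C$ is random, we take $\Theta$ to be the support of its parameter. When $P_\theta$ is continuous in $\theta$, the set $\mathcal M$ is then the support of the law of $P(V\mid C)$.

Let $\Delta(\theta,\theta')$ be the set of $i\in V$ such that $i$, or a hidden parent of $i$, reads a coordinate on which $\theta$ and $\theta'$ differ. We say that $i$ has an *isolated change* if $\Delta(\theta,\theta')=\{i\}$ for some $\theta,\theta'\in\Theta$. A nonconstant private parameter that is independent of the other parameters gives an isolated change, because the support is a product. This holds even if no two sampled domains share a module.

For $A\subseteq V$, let $\mathrm{pa}(A)$ be the set of observed parents of members of $A$, which may meet $A$. Put $A^+=A\cup\mathrm{pa}(A)$. The *sinks* of $A$ are the members of $A\setminus\mathrm{pa}(A)$. A set is *connected* if the bidirected edges inside it connect it. The *districts* of $A$ are its maximal connected subsets.

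### 2.2 Earlier Identifiability Results

Causal discovery from changes goes back at least to Tian and Pearl (2001). Without hidden confounders, Perry et al. (2022) identify the DAG from sparse changes, and Guo et al. (2023) identify it from independent ones. Karlsson and Krijthe (2023), Mameche et al. (2024) and Nanavati et al. (2026) use dependence between observed changes to detect confounding.

The closest results allow hidden confounders and use conditional independences and invariances (Kocaoglu et al., 2019; Mooij et al., 2020; Jaber et al., 2020; Li et al., 2023). For unknown targets, these constraints identify the Ψ-Markov equivalence class of Jaber et al. To our knowledge, this is the best previous nonparametric guarantee for our problem. Hard interventions with known targets can identify $G$ (Kocaoglu et al., 2017), but we have no such data.

Sections 3 and 4 rely on ideas developed for a single distribution. The adjustment formula is due to Tian and Pearl (2002) and underlies the nested Markov model (Richardson et al., 2023). Bhattacharya and Nabi (2022) use such constraints to test the front-door model. Our graph $G^*$ is the maximal arid projection of Shpitser et al. (2018) with additional bidirected edges. The parity construction in Appendix A is adapted from Evans (2018, 2021).

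Section 5 uses the fact that a finite confounder bounds a rank, as do Mazaheri et al. (2023). Its completeness condition resembles those used with proxy variables (Kuroki and Pearl, 2014; Miao et al., 2018). Here no proxy is observed and the graph is unknown.

## 3. Phase I: Changing Module Detection and Skeleton Recovery

We first enlarge the collection of tests and state our faithfulness assumption. We then characterize the outcome of each test graphically.

### 3.1 Adjusted Kernels and Assumptions

Let $Z$ collect the hidden variables. For $A\subseteq V$, define
$$Q_\theta[A](v)=\mathbb E_\theta\prod_{i\in A}k_i^{\theta_i}(v_i\mid v_{\mathrm{pa}(i)},Z).$$
This is the density of $V_A$ under an intervention that sets the remaining variables to $v_{V\setminus A}$. In particular, $Q_\theta[V]=P_\theta$. The definition gives three properties.

- **(Q1)** $Q_\theta[A]$ depends on $v$ only through $v_{A^+}$. It equals $Q_{\theta'}[A]$ if $A\cap\Delta(\theta,\theta')=\emptyset$.
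- **(Q2)** If $j$ is a sink of $A$, then $\int Q[A]\,d\mu_j=Q[A\setminus j]$.
- **(Q3)** If $A_1,A_2$ are disjoint and no bidirected edge joins them, then $Q[A_1\cup A_2]=Q[A_1]\,Q[A_2]$.

A *kernel for $A$* is a positive function $K(v)$ that integrates to one over $v_A$. Given an ordering of $V$, write $K=\prod_{i\in A}q_i$, where $q_i$ is the conditional density of $v_i$ given the earlier members of $A$ and $v_{V\setminus A}$. For $j\in R\subseteq A$, put
$$K'=\Big(\int\prod_{i\in R}q_i\,d\mu_j\Big)\prod_{i\in A\setminus R}q_i.\tag{1}$$
Integrating in reverse order, including over the dummy copy of $v_j$, shows that $K'$ is a kernel for $A\setminus j$. The choice $R=A$ gives ordinary marginalization.

An *adjusted kernel* is a map $P\mapsto K(P)$ obtained by choosing an ordering and applying (1) zero or more times, starting from $P$. There are finitely many such maps, and they do not depend on $G$. We use two kinds of test.

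- Two nodes $a,b$ are *separable* if there is an adjusted kernel $K$, for a set containing both, such that $V_a$ and $V_b$ are independent given the other variables under $K(P)$ for all $P\in\mathcal M$.
- Let $b\in B\subseteq V$ with $|B|\le2$. The set $B$ *shields* $b$ from a pair $(P,P')$ if there is an adjusted kernel $K$, for a set containing $B$, such that $K(P)$ and $K(P')$ give the same conditional density of $V_b$ given the other variables.

**Assumption 1 (Faithfulness).** A test that succeeds in the model also succeeds in every model with the same DAG, the same $\Theta$ and the same sets $S_u$, whatever its state spaces and modules. For a shielding test, this refers to the same pair of parameter values.

The assumption excludes accidental constraints. It replaces Assumptions 2 and 3 of Huang et al., and it is generic in the senses used for ordinary faithfulness by Boeken et al. (2024) and Meek (1995).

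**Proposition 1.** *Fix the DAG, the sets $S_u$ and a compact $\Theta$.*

*(a) Let every state space be $[0,1]$ with Lebesgue measure, and let $L>1$. Consider the models whose modules take values in $[1/L,L]$ and depend continuously on $\theta$ in $L^1$, with the metric $\sum_u\sup_\theta\|k_u^{\theta_u}-\tilde k_u^{\theta_u}\|_1$. The faithful models form a dense $G_\delta$ subset of this complete space.*

*(b) Let $\Theta$ and the state spaces be finite, with at least $2$ states for observed nodes and $2^m$ for hidden ones. The unfaithful probability tables have Lebesgue measure zero.*

The proof is in Appendix B.

### 3.2 What the Tests Detect

**Definition 1 (Cluster).** A *$B$-cluster* is a nonempty connected set whose sinks all lie in $B$.

The union of two intersecting $B$-clusters is a $B$-cluster. Every $\{b\}$-cluster contains $b$ and consists of ancestors of $b$. Hence there is a largest one, which we denote by $\langle b\rangle$.

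**Definition 2 (Saturation).** The *saturation* $G^*$ has the edge $a\to b$ if $a\in\mathrm{pa}(\langle b\rangle)$. It has the edge $a\leftrightarrow b$ if some $\{a,b\}$-cluster contains both $a$ and $b$.

Thus $G^*$ contains $G$ and has the same ancestral relations. Without hidden confounders, $\langle b\rangle=\{b\}$ and $G^*=G$.

**Theorem 1.** *Under Assumption 1:*

*(i) $a$ and $b$ are inseparable if and only if some $\{a,b\}$-cluster $D$ has $a,b\in D^+$.*

*(ii) $B$ fails to shield $b$ from $(P_\theta,P_{\theta'})$ if and only if some $B$-cluster $D$ with $b\in D^+$ meets $\Delta(\theta,\theta')$.*

*Idea of the proof.* If there is no such cluster, a correctly adjusted kernel passes the test. If there is one, it can carry a parity signal that survives every adjustment. Appendix A gives the complete proof.

An $\{a,b\}$-cluster that omits $a$ lies in $\langle b\rangle$, and likewise with the roles exchanged. So (i) says that the inseparable pairs are the adjacent pairs of $G^*$. This part is essentially due to Shpitser et al. (2018) and Evans (2021).

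Part (ii) locates changes. Let $\mathrm{Ch}(P,P')$ be the set of $b$ such that $\{b\}$ does not shield $b$ from $(P,P')$. Then
$$\mathrm{Ch}(P_\theta,P_{\theta'})=\{b:\langle b\rangle\cap\Delta(\theta,\theta')\ne\emptyset\}.\tag{2}$$

## 4. Phase II: Causal Direction Determination with Arbitrary Confounders

We now turn the tests into an orientation rule, state the identifiability conditions, and determine the equivalence class.

### 4.1 An Orientation Rule

**Lemma 1.** *For $a\ne b$, we have $a\in\langle b\rangle$ if and only if $G^*$ contains both $a\to b$ and $a\leftrightarrow b$. In that case $\langle a\rangle\subseteq\langle b\rangle$.*

*Proof.* If $a\in\langle b\rangle$, then $a$ has a child in $\langle b\rangle$, and $\langle b\rangle$ is an $\{a,b\}$-cluster containing both nodes. Moreover, $\langle a\rangle\cup\langle b\rangle$ is a $\{b\}$-cluster. Conversely, suppose that $a\in\mathrm{pa}(\langle b\rangle)$ and that an $\{a,b\}$-cluster $D$ contains both nodes. Then $D\cup\langle b\rangle$ is connected, and only $b$ can be a sink of it. Hence it lies in $\langle b\rangle$. ∎

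**Lemma 2 (Orientation rule).** *Under Assumption 1, let $a,b$ be adjacent in $G^*$, and let $\mathrm{Ch}(P,P')$ contain $a$ but not $b$, where $P,P'\in\mathcal M$. Then $a\to b$ is in $G^*$ if and only if $\{a,b\}$ shields $b$ from $(P,P')$.*

*Proof.* By (2), the set $\Delta$ of this pair meets $\langle a\rangle$ and misses $\langle b\rangle$. Lemma 1 gives $a\notin\langle b\rangle$.

Suppose that $a\to b$ is in $G^*$. Then $b\to a$ is absent by acyclicity, and $a\leftrightarrow b$ is absent by Lemma 1. Therefore every $\{a,b\}$-cluster $D$ with $b\in D^+$ omits $a$. It lies in $\langle b\rangle$ and misses $\Delta$, so Theorem 1 gives shielding.

Otherwise $G^*$ contains $b\to a$ or $a\leftrightarrow b$. In either case some $\{a,b\}$-cluster $D$ has $a\in D$ and $b\in D^+$. The cluster $D\cup\langle a\rangle$ meets $\Delta$, so shielding fails. ∎

> **Algorithm 1: Recovery of the saturation**
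>
> 1. Compute $\mathrm{Ch}(P,P')$ for the pairs in $\mathcal M$.
> 2. For each inseparable pair $a,b$:
>    - If every set $\mathrm{Ch}(P,P')$ that contains $a$ also contains $b$, output $a\to b$ and $a\leftrightarrow b$. Do the same with the roles exchanged.
>    - If neither case applies, use Lemma 2 in both directions. Output the directed edge that it finds, or $a\leftrightarrow b$ if it finds none.

### 4.2 Identifiability Conditions

**Theorem 2.** *Let two models with graphs $G$ and $\tilde G$ satisfy Assumption 1 and generate the same set $\mathcal M$. Then $G^*$ and $\tilde G^*$ have the same adjacencies, and the following hold.*

*(a) Let $a\to b$ be in $G^*$. Suppose that, in the first model, some set $\Delta(\theta,\theta')$ meets exactly one of $\langle a\rangle$ and $\langle b\rangle$. Then $b\to a$ is not in $\tilde G^*$, and hence not in $\tilde G$. The condition holds whenever $b$ has an isolated change.*

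*(b) If $a$ and $b$ have isolated changes in both models, then $G^*$ and $\tilde G^*$ have the same edges between $a$ and $b$, and Algorithm 1 returns them.*

*Proof.* The outcomes of the tests depend only on $\mathcal M$, so Theorem 1(i) gives the first claim.

(a) By (2), some $\mathrm{Ch}(P,P')$ contains exactly one of $a,b$. Apply Lemma 2 in both models. If the set contains $a$, then $a\to b$ is in $\tilde G^*$, which excludes $b\to a$. If it contains $b$, then $b\to a$ is absent from $\tilde G^*$ because it is absent from $G^*$. An isolated change of $b$ suffices because $b\notin\langle a\rangle$.

(b) If $a\in\langle b\rangle$, then Lemma 1 and (2) show that every set $\mathrm{Ch}$ containing $a$ contains $b$. If $a\notin\langle b\rangle$, the isolated change of $a$ gives a set $\mathrm{Ch}$ containing $a$ but not $b$. So the first case of Step 2 finds exactly the doubly joined pairs. Any other adjacent pair has one edge, which Lemma 2 determines. ∎

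Without hidden confounders, the condition in (a) says that some two domains differ in exactly one of $\theta_a,\theta_b$. It follows from condition (2) in Theorem 2 of Huang et al., and it also permits dependent changes. Their conditions (1) and (3) are the standard orientation rules, which do not use changes.

For two variables, the condition in (a) is necessary. If it fails, every nonempty $\Delta$ meets both $\langle a\rangle$ and $\langle b\rangle$, so no test succeeds except on pairs with empty $\Delta$. Factorize each $P_\theta$ in the reverse direction, and let both modules read every coordinate that was read before. This is a faithful model with the edge $b\to a$.

### 4.3 The Equivalence Class

**Definition 3 (Change equivalence).** Two graphs are *change equivalent* if they have faithful models that generate the same $\mathcal M$ and in which every observed variable has an isolated change.

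**Theorem 3.** *Two graphs $G$ and $\tilde G$ are change equivalent if and only if $G^*=\tilde G^*$.*

Necessity is Theorem 2(b). Sufficiency is proved in Appendix C, with models in which every edge has an effect. Since $m+1$ domains can supply all the isolated changes, that many unlabeled distributions can determine $G^*$.

**Corollary 1.** *Among faithful models in which every observed variable has an isolated change, all ancestral relations are identifiable. The graph itself is identifiable if it has no bidirected edge, or if $m=2$.*

*Proof.* Saturation preserves ancestral relations. Suppose that $G$ has no bidirected edge and $\tilde G^*=G^*=G$. Then $\tilde G$ has none either, so $\tilde G=\tilde G^*=G$. Every graph on two nodes equals its saturation. ∎

In particular, the two confounded graphs left unresolved by Huang et al. are distinguishable. The next example shows the gain over Ψ-Markov equivalence.

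**Example.** Take the edges $X_i\to W\to Y_j$ for $i,j\le n$, and one hidden parent of all the $X_i$ and $Y_j$. Add any set of edges $X_i\to Y_j$. The cluster $\langle Y_j\rangle$ consists of $Y_j$ and its parents among the $X_i$, so each of these $2^{n^2}$ graphs equals its saturation. Theorem 3 distinguishes all of them.

For any common list of targets, however, they are all Ψ-Markov equivalent. It suffices that they have the same maximal ancestral graph after intervention nodes are attached (Jaber et al., 2020). Adding $X_i\to Y_j$ changes no ancestral relation. An inducing path can use this edge only if $X_i$ is an endpoint of the path, and then $X_i\leftrightarrow Y_j$ can replace it. So the maximal ancestral graph is unchanged.

## 5. Phase III: Recovery of the Whole Graph and of All Causal Effects

The saturation does not reveal everything. For instance, the graph $X\to W\to Y$ with $W\leftrightarrow Y$ has the same saturation with or without $X\to Y$. Also, the effect of $W$ on $Y$ is not identifiable from one distribution, even if the graph is known. We now show that continuous changes can overcome both limits.

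**Definition 4 (Regular model).** A model is *regular* if the following hold.

- The observed state spaces are $[0,1]$ with Lebesgue measure, and the modules are jointly continuous in all their arguments.
- Each hidden node has finitely many states, at least two, and reads no coordinate.
- $\Theta=[0,1]^d$, every coordinate is read, and every observed node has a private coordinate.

Pseudo confounders are allowed, and the parameter may have any distribution with full support. In place of Assumption 1 we use the following condition.

**Assumption 2 (Sufficient changes).** For every $j\in V$:

(a) The marginal law of $V_j$ in domain $\theta$ determines $\theta_i$ for every observed ancestor $i$ of $j$, including $j$.

(b) For each $v_{\mathrm{pa}(j)}$, the densities $k_j^{\theta_j}(\cdot\mid v_{\mathrm{pa}(j)},z)$ are linearly independent, as $\theta_j$ and the value $z$ of the hidden parents of $j$ vary.

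(c) Fix the shared coordinates and vary the private ones. The affine combinations of the resulting modules $k_j$ are uniformly dense among the continuous functions of $(v_j,v_{\mathrm{pa}(j)},z)$ that integrate to one in $v_j$.

The combinations in (c) may have negative coefficients. The changes can therefore be arbitrarily small, and no domain needs to resemble an experiment.

**Theorem 4.** *Let two regular models satisfy Assumption 2 and generate the same set $\mathcal M$. Then they have the same graph, including its bidirected edges. Moreover,*
$$P_\theta=\tilde P_{\tilde\theta}\quad\Longrightarrow\quad Q_\theta[A]=\tilde Q_{\tilde\theta}[A]\ \text{ for every }A\subseteq V.$$
*Thus every interventional distribution is identifiable in every domain.*

The two models may differ in $d$, in the sets $S_u$, and in the number and cardinalities of their hidden variables.

*Idea of the proof.* The marginals give a causal order. A rank argument then shows which domains share a module. The two models are consequently related by linear maps between their spaces of functions of the hidden variables. Normalization forces these maps to preserve the constant function, and an intervention replaces a module by exactly that function. Appendix D gives the complete proof.

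**Proposition 2.** *Fix the DAG, $d$, the sets $S_u$ and the hidden distributions of a regular model. Assumption 2 holds on a dense $G_\delta$ set of positive continuous modules, in the uniform metric.*

The proof is in Appendix E.

## 6. Discussion and Conclusions

Pseudo causal sufficiency is not needed for changes to reveal causal directions. With arbitrary confounders, isolated changes at all variables identify exactly the saturation. With stationary finite confounders, generic continuous changes identify the graph and all causal effects.

These are population results. Algorithm 1 searches over all adjusted kernels, and Theorem 4 provides no estimator or rate. Assumptions 1 and 2 are generic, but we do not derive them from the assumptions of Huang et al. For a continuum of domains, our genericity statements are topological and concern continuous variables. We have not treated selection bias or feedback, and we do not know whether Theorem 4 extends to continuous or nonstationary confounders.

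## Appendix A. Proof of Theorem 1

Call $j\in A$ *removable* if it is a sink of its district in $A$. Call $A$ *accessible* if it is obtained from $V$ by successively deleting removable nodes. For $B\subseteq V$, let $A_B$ be an accessible set obtained by deleting removable nodes outside $B$ until none remains. Every district of $A_B$ is a $B$-cluster.

**Lemma 3 (Tian and Pearl, 2002).** *For accessible $A$, there is an adjusted kernel $K$ with $K(P_\theta)=Q_\theta[A]$ in every model with graph $G$.*

*Proof.* Use a topological ordering, and argue by induction from $A=V$. By (Q2), the conditionals of $Q[A]$ are $q_i=Q[A_{\le i}]/Q[A_{<i}]$. For $i$ in a district $D$, (Q3) reduces this to $Q[D_{\le i}]/Q[D_{<i}]$. Hence $\prod_{i\in D}q_i=Q[D]$. If $j$ is a sink of $D$, then (1) with $R=D$ gives $Q[D\setminus j]\,Q[A\setminus D]=Q[A\setminus j]$. ∎

**Lemma 4 (Parity models).** *Fix the DAG, $\Theta$ and the sets $S_u$. Let $D$ be a $T$-cluster with $T\subseteq D^+$, and let $i\in D$. Let $t(\theta)$ be the constant $1$, or a coordinate read by $i$ or by a hidden parent of $i$. For $0<\eta<1$, there is a model with*
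$$P_\theta(v)=1+\eta\,t(\theta)\prod_{u\in T}v_u,\qquad v\in\{\pm1\}^m,\tag{3}$$
*relative to the uniform measure. Its hidden state spaces are $\{\pm1\}^m$, and its modules tend uniformly to $1$ as $\eta\to0$. Every adjusted kernel for a set containing $T$ maps $P_\theta$ to itself.*

*Proof.* Choose a spanning tree of bidirected edges on $D$. To each tree edge $e$, assign a separate fair sign $\zeta_e$ among the components of a hidden parent of its endpoints. The symmetric difference $D\triangle T$ lies in $\mathrm{pa}(D)$, so we can choose a child $c(u)\in D$ for each $u\in D\triangle T$. Put $\rho=\eta^{1/(|D|+1)}$, and for $j\in D$ define
$$k_j=1+\rho\,x_j\,v_j\prod_{u:\,c(u)=j}v_u\prod_{e\ni j}\zeta_e .$$
Here $x_j=1$ for $j\neq i$. If $t$ is constant or read by $i$, put $x_i=\rho\,t(\theta)$. Otherwise, let $x_i$ be a further independent sign, with mean $\rho\,t(\theta)$, in a hidden parent of $i$ that reads $t$. All other signs and observed variables are uniform.

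Expand $\prod_{j\in D}k_j$ over subsets of $D$. A nonempty proper subset contains exactly one endpoint of some tree edge, so its term has mean zero. The two remaining terms give (3).

Regard (3) as a kernel for $A\supseteq T$. Its conditional at the last member of $T$ is (3) itself, and its other conditionals equal $1$. Operation (1) with $j\notin T$ therefore leaves it unchanged. ∎

*Proof of Theorem 1.* In (i), put $B=\{a,b\}$. By Lemma 3 and (Q3), an adjusted kernel gives
$$Q[A_B]=\prod_D Q[D],$$
where $D$ runs over the districts of $A_B$. These are $B$-clusters. If the cluster described in (i) does not exist, then by (Q1) each factor omits $v_a$ or $v_b$, so $a$ and $b$ are separable. If the cluster described in (ii) does not exist, then each factor omits $v_b$ or is the same in the two domains, so $B$ shields $b$. This holds in every model.

Now suppose that the cluster $D$ exists. Let $T$ consist of the sinks of $D$, together with $a,b$ in case (i) and with $b$ in case (ii). Then $T\subseteq B\cap D^+$, and $D$ is a $T$-cluster. In case (i), apply Lemma 4 with $t=1$. In case (ii), apply it with $i\in D\cap\Delta(\theta,\theta')$ and a coordinate $t$ that witnesses $i\in\Delta(\theta,\theta')$.

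Every kernel allowed in the test then equals (3). In case (i), $V_a$ and $V_b$ are dependent given the other variables. In case (ii), the conditional density of $V_b$ is (3), which differs between the two domains. The test fails in this model, so by Assumption 1 it fails in the given one. ∎

The proof also gives a criterion:

(∗) *A model is faithful if and only if each test fails whenever the cluster in Theorem 1 exists.*

## Appendix B. Proof of Proposition 1

Two models with the same DAG, $\Theta$ and sets $S_u$ have a *product*: each variable is a pair, and the modules are multiplied. Products, quotients and integrals act on the two components separately. Hence $K(P\otimes\tilde P)=K(P)\otimes K(\tilde P)$ for every adjusted kernel, and the conditional densities in the tests factor in the same way. Integrating out one component shows that a test that succeeds in the product succeeds in each factor.

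There are finitely many choices of $(D,T,i,t)$ in Lemma 4. Let $F_\eta$ be the product of one parity model for each choice. By (∗), $F_\eta$ is faithful, and so is its product with any other model. Its modules tend uniformly to $1$ as $\eta\to0$.

(a) Under the stated bounds, all functions arising in an adjusted kernel lie between fixed positive constants. Products, quotients and partial integrals of such functions are continuous in $L^1$. So the conditional densities in the tests are jointly continuous in the model and in $\theta$.

For fixed $K,a,b$, failure of the conditional independence at some $\theta$ is therefore an open condition. Now fix $K,b$, a coordinate $t$ and an integer $n$. By compactness, it is also an open condition that the conditional densities of $V_b$ differ for all pairs with $|t(\theta)-t(\theta')|\ge1/n$. By (∗), the faithful models are an intersection of countably many of these sets.

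For density, start with any model. Replace each module $k$ by $(1-\delta)k+\delta$, so that it lies strictly within the bounds. Average it over dyadic cubes of side $2^{-n}$ in its state variables. This preserves normalization and continuity in $\theta$. The averages converge uniformly in $\theta$, since each module ranges over a compact subset of $L^1$.

The resulting model depends only on the first $n$ binary digits of each variable. Multiply it by $F_\eta$, placed on later digits. For small $\eta$, the product is faithful, obeys the bounds, and is as close as desired.

(b) For a fixed kernel and a fixed test, success is a system of polynomial equations in the tables. If the corresponding cluster exists, a parity model violates this system. It can be realized on the given state spaces by splitting states, and the tests do not depend on the reference measures. A nonzero polynomial vanishes only on a null set, and there are finitely many kernels and tests. The claim follows from (∗). ∎

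## Appendix C. Proof of Theorem 3

**Lemma 5.** *(i) An accessible set that contains $B$ contains every $B$-cluster.*

*(ii) $G$ and $G^*$ have the same accessible sets. Each such set has the same districts in both graphs, and each of these districts has the same parents.*

*Proof.* (i) Suppose that a $B$-cluster $D$ lies in $A$. A node of $D\setminus B$ has a child in $D$, hence in its own district, and so is not removable. The claim follows by induction along the deletions.

(ii) Let $A$ be accessible in $G$. If $a\leftrightarrow b$ is in $G^*$ with $a,b\in A$, then by (i) the cluster defining this edge lies in $A$. So the districts of $A$ agree. If $a\to b$ is in $G^*$ and $b$ lies in a district $D$ of $A$, then (i) gives $\langle b\rangle\subseteq D$. Hence $a$ is already a parent of $D$ in $G$. The same nodes are therefore removable in both graphs, and induction from $V$ finishes the proof. ∎

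Suppose that $G^*=\tilde G^*$. For each graph, use one hidden node per bidirected edge, reading no coordinate. Let node $i$ read coordinate $i$. Take any $\Theta\subseteq[0,1]^m$ that gives all isolated changes, such as the whole cube or $\{0,e_1,\dots,e_m\}$.

Let $(D,T,i,t)$ satisfy the hypotheses of Lemma 4 in $G$. By Lemma 5(i), $D$ lies in a district $\tilde D$ of $A_T$. By Lemma 5(ii), applied to both graphs, $\tilde D$ is connected in $\tilde G$ and has the same parents there. Its sinks lie in $T$, and $T\subseteq\tilde D^+$. Thus $(\tilde D,T,i,t)$ satisfies the hypotheses in $\tilde G$ and produces the same density (3). The same holds with the graphs exchanged.

Fix $\eta$, and pair every parity model of either graph with its counterpart in the other. For each graph, take the product of its members of all these pairs. Both products are faithful by Appendix B, and they have the same $P_\theta$ for every $\theta$.

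Finally, every edge has an effect in these models. For $a\to b$, the factor with $D=\{b\}$, $T=\{a,b\}$ and $t=1$ makes $Q[\{b\}]$ depend on $v_a$. For $a\leftrightarrow b$, the factor with $D=T=\{a,b\}$ and $t=1$ makes $Q[\{a,b\}]\ne Q[\{a\}]\,Q[\{b\}]$. ∎

## Appendix D. Proof of Theorem 4

Tildes refer to the second model. All densities are continuous, so equal distributions have pointwise equal densities.

**Step 1: a common order.** If $i$ is an ancestor of $j$, then by Assumption 2(a) the marginal of $V_j$ determines the parameters of all observed ancestors of $i$. Hence it determines the marginal of $V_i$. If $i$ is not an ancestor of $j$, an isolated change of $i$ alters the marginal of $V_i$ but not that of $V_j$. So $\mathcal M$ determines the ancestral relations, and we may take $1,\dots,m$ to be a topological order of both graphs.

Assumption 2(a) also makes $\theta\mapsto P_\theta$ injective. This map is continuous on a compact set, and the same holds in the second model. Therefore $P_\theta=\tilde P_{\sigma(\theta)}$ defines a homeomorphism $\sigma:\Theta\to\tilde\Theta$.

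**Step 2: the same domains share a module.** Fix $j$, values $v_{<j}$, and a value $\tau$ of $\theta_j$. The set $F=\{\theta:\theta_j=\tau\}$ is a cube. For $\theta\in F$, the function
$$f_\theta(v_j)=P_\theta(v_{<j},v_j)$$
is a linear combination of the finitely many densities $k_j^\tau(\cdot\mid v_{\mathrm{pa}(j)},z)$. So these functions span a space of finite dimension.

In the second model, $f_\theta$ is a combination with positive coefficients of the densities $\tilde k_j$ at the parameter $\sigma(\theta)_j$. By Assumption 2(b), functions $f_\theta$ with distinct values of $\sigma(\theta)_j$ are linearly independent. Thus $\sigma(\theta)_j$ takes finitely many values on $F$. It is continuous on a cube, so it is constant. Exchanging the models gives
$$\theta_j=\theta'_j\iff\sigma(\theta)_j=\sigma(\theta')_j.\tag{4}$$

Fix a domain. The domains reachable from it by isolated changes are those with the same shared coordinates. They form a box $\prod_iT_i$, where $T_i$ is the cube of private coordinates of $i$. By (4), $\sigma$ maps this box onto the corresponding box of the second model, and it acts there as a product of bijections. We can therefore index both boxes by $(t_1,\dots,t_m)\in\prod_iT_i$, with module $i$ depending only on $t_i$ in both models.

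**Step 3: linear maps between the models.** Let $H_i$ be the finite-dimensional space of real functions of the hidden parents of $i$. Define the multilinear form
$$\Psi(f_1,\dots,f_m)=\mathbb E\prod_if_i(Z),\qquad f_i\in H_i.$$
This form is nondegenerate in each argument. Indeed, suppose that $f_i(z)\ne0$ for a configuration $z$ of all hidden variables. For $j\ne i$, let $f_j$ indicate that the hidden parents of $j$ agree with $z$. Every hidden node has a child other than $i$, so $\Psi=\Pr(Z=z)f_i(z)\ne0$. Define $\tilde H_i$ and $\tilde\Psi$ in the same way.

For a finitely supported real function $\lambda$ on $T_i$, put
$$k_i^\lambda(v)=\sum_t\lambda(t)\,k_i^t(v_i\mid v_{\mathrm{pa}(i)},\cdot)\in H_i.$$
By Assumption 2(c), the linear map $\lambda\mapsto k_i^\lambda(v)$ has dense range for every $v$, so it is onto $H_i$. The same holds in the second model. Equality of the observed densities and multilinearity give
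$$\Psi\big(k_1^{\lambda_1}(v),\dots,k_m^{\lambda_m}(v)\big)=\tilde\Psi\big(\tilde k_1^{\lambda_1}(v),\dots,\tilde k_m^{\lambda_m}(v)\big).$$

If $k_i^\lambda(v)=0$, the right side vanishes for $\lambda_i=\lambda$ and all choices of the other $\lambda_j$. Surjectivity and nondegeneracy give $\tilde k_i^\lambda(v)=0$. Hence there is a unique linear map $M_i(v):H_i\to\tilde H_i$ with
$$\tilde k_i^\lambda(v)=M_i(v)\,k_i^\lambda(v)\quad\text{for all }\lambda.$$
It is continuous in $v$, because vectors $k_i^\lambda(v)$ that form a basis at one point also do so nearby. By surjectivity,
$$\Psi(f_1,\dots,f_m)=\tilde\Psi\big(M_1(v)f_1,\dots,M_m(v)f_m\big)\quad\text{for all }f_i\in H_i.\tag{5}$$

**Step 4: the maps preserve constants.** Let $\mathbf 1$ denote the constant function of the hidden variables. If $\sum_t\lambda(t)=1$, normalization in the second model gives
$$\int_0^1M_i(v)\,k_i^\lambda(v)\,dv_i=\mathbf 1.$$
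The map $M_i$ is bounded on the compact cube. By Assumption 2(c), we may therefore replace $k_i^\lambda(v)$ by $\varphi(v_i)\mathbf 1$, for any continuous probability density $\varphi$. Letting $\varphi$ concentrate at a point gives $M_i(v)\mathbf 1=\mathbf 1$ for every $v$.

In (5), take $f_i=k_i^{t_i}(v_i\mid v_{\mathrm{pa}(i)},\cdot)$ for $i\in A$, and $f_i=\mathbf 1$ for $i\notin A$. This yields $Q_\theta[A]=\tilde Q_{\sigma(\theta)}[A]$ on the box. Every domain lies in such a box.

**Step 5: the graph.** If $a\to b$ is absent, no $Q_\theta[\{b\}]$ depends on $v_a$. If it is present, Assumption 2(c) shows that affine combinations of the $Q_\theta[\{b\}]$ approximate $1+v_a(v_b-\frac12)$ uniformly. So one of them depends on $v_a$.

Next, $Q_\theta[\{a,b\}]-Q_\theta[\{a\}]\,Q_\theta[\{b\}]$ is the covariance over $Z$ of the two modules evaluated at $v$. It vanishes if $a\leftrightarrow b$ is absent. If the edge is present, covariance is a nonzero bilinear form on $H_a\times H_b$. The values of the two modules span these spaces, and $t_a,t_b$ vary freely, so it is nonzero in some domain.

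Both kinds of edge are thus determined by the functions $Q_\theta[A]$, which agree in the two models. ∎

## Appendix E. Proof of Proposition 2

The positive continuous modules form an open subset of a complete metric space. By Baire's theorem, it suffices to give countably many open dense conditions that together imply Assumption 2. Fix a node $j$ and write $k$ for its module.

**Parts (a) and (b).** Write the module as $k(x\mid w)$, where $w=(\theta_j,v_{\mathrm{pa}(j)},z)$ ranges over a compact space $W$. For $h$ in a countable dense subset of $C(W)$ and $n\ge1$, require that some finite linear combination of the functions $k(x\mid\cdot)$, $x\in[0,1]$, is at distance less than $1/n$ from $h$. This condition is open.

To see that it is dense, choose distinct nearby points $x,x'$. Choose a continuous $\varphi$ with $|\varphi|\le1$, $\int\varphi=0$, $\varphi(x)=0$ and $\varphi(x')=1$. Add to the module the function
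$$\varphi(v_j)\,\big[k(x\mid w)-k(x'\mid w)+\delta h(w)\big].$$
This preserves normalization, and it is uniformly small when $|x-x'|$ and $\delta>0$ are small. The new module satisfies $k(x'\mid\cdot)-k(x\mid\cdot)=\delta h$.

Under all these conditions, the functions $k(x\mid\cdot)$ have dense span in $C(W)$. Hence a finite signed measure $\nu$ on $W$ is determined by the mixture $\int k(\cdot\mid w)\,\nu(dw)$. Taking $\nu$ with finite support gives (b).

The marginal of $V_j$ is such a mixture, with $\nu$ the product of the point mass at $\theta_j$ and the joint law of the parents. It therefore determines $\theta_j$ and the marginals of the observed parents. Repeating the argument at those parents gives (a).

**Part (c).** Write the module as $k^{\gamma,t}$, with shared coordinates $\gamma$ and private coordinates $t$. Let $g$ range over a countable dense set of continuous functions of $(v_j,v_{\mathrm{pa}(j)},z)$ that integrate to one in $v_j$. Require that, for every $\gamma$, some affine combination of the $k^{\gamma,t}$ is at distance less than $1/n$ from $g$. By compactness, finitely many combinations serve all $\gamma$ with a uniform margin, so the condition is open.

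For density, choose distinct nearby private values $t,t'$. Choose a continuous $\psi$ from the private cube to $[0,1]$ with $\psi(t)=0$ and $\psi(t')=1$. Add to $k^{\gamma,s}$ the function
$$\psi(s)\,\big[k^{\gamma,t}-k^{\gamma,t'}+\delta(g-k^{\gamma,t})\big].$$
This preserves normalization, and it is uniformly small when $|t-t'|$ and $\delta>0$ are small. The new module satisfies $k^{\gamma,t'}=(1-\delta)k^{\gamma,t}+\delta g$. So $g$ is an affine combination of two modules for every $\gamma$. These countably many conditions imply (c). ∎

## References

R. Bhattacharya and R. Nabi. On testability of the front-door model via Verma constraints. *UAI*, 2022.

P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

R. J. Evans. Dependency in DAG models with hidden variables. *UAI*, 2021.

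S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.

B. Huang, K. Zhang, J. Zhang, J. Ramsey, R. Sanchez-Romero, C. Glymour, and B. Schölkopf. Causal discovery from heterogeneous/nonstationary data with independent changes. *JMLR*, 21, 2020. arXiv:1903.01672.

A. Jaber, M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*, 2020.

R. Karlsson and J. Krijthe. Detecting hidden confounding in observational data using multiple environments. *NeurIPS*, 2023.

M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

M. Kocaoglu, A. Jaber, K. Shanmugam, and E. Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*, 2019.

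M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2), 2014.

A. Li, A. Jaber, and E. Bareinboim. Causal discovery from observational and interventional data across multiple environments. *NeurIPS*, 2023.

S. Mameche, J. Vreeken, and D. Kaltenpoth. Identifying confounding from causal mechanism shifts. *AISTATS*, 2024.

B. Mazaheri, S. Gordon, Y. Rabani, and L. Schulman. Causal discovery under latent class confounding. arXiv preprint, 2023.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4), 2018.

J. M. Mooij, S. Magliacane, and T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 21, 2020.

P. Nanavati, J. Vreeken, and D. Kaltenpoth. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.

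R. Perry, J. von Kügelgen, and B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.

T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1), 2023.

I. Shpitser, R. J. Evans, and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.

J. Tian and J. Pearl. Causal discovery from changes. *UAI*, 2001.

J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.
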